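# A Nearly Tight Lower Bound for the Random-Facet Simplex Algorithm on the Maximum Flow Problem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We construct maximum flow problems with $m$ arcs and integer capacities of $O(m)$ bits on which the Random-Facet simplex algorithm, started at a specified feasible basis, performs $2^{\Omega(\sqrt m/\log m)}$ pivots with high probability. The best previous lower bound that we know of, for any class of linear programs, has exponent about $m^{1/3}$. Up to logarithmic factors in the exponent, our bound matches the upper bound of Kalai and of Matoušek, Sharir and Welzl for nondegenerate linear programs. It also holds for Bland's rule with a random ordering of the arcs, and for the dual simplex algorithms that these two primal algorithms induce.

## 1. INTRODUCTION

In the primal simplex algorithm for the maximum flow problem, all eligible arcs improve the objective at the same rate, so reduced costs do not help to choose among them. Goldfarb and Hao [1990] showed that a choice based on distances in the network solves a problem with $n$ nodes and $m$ arcs in at most $nm$ pivots. Ahuja and Orlin [1996] showed that every way of making the choice also defines a dual simplex algorithm with the same number of pivots. We ask how much a good general-purpose rule gains from the special structure of this problem.

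The natural rule to examine is Random-Facet, due to Kalai [1992] and, in dual form, to Matoušek, Sharir and Welzl [1996]. On a nondegenerate linear program with $m$ inequalities, it performs $2^{O(\sqrt{m\log m})}$ pivots in expectation. Matoušek [1994] proved a lower bound of $2^{\Omega(\sqrt m)}$ for abstract optimization problems. Gärtner [2002] showed, however, that the rule takes quadratic time on those of Matoušek's examples that come from linear programs. The recent superpolynomial lower bound of Baligács, Disser and Mosis [2026] applies to all algorithms, but also concerns an abstract setting.

For actual linear programs, Friedmann, Hansen and Zwick [2011, 2014] proved a lower bound of $2^{\tilde\Omega(m^{1/3})}$, using Markov decision processes and shortest path problems. They initially announced the exponent $1/2$, and later found that their argument gives it only for variants that use a single random permutation. One such variant is Random-Bland, which is the rule of Bland [1977] with randomly ordered variables. To our knowledge, the gap between $1/3$ and $1/2$ for Random-Facet itself has remained open.

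In this paper, we show that the correct exponent is $1/2$, and that maximum flow problems already attain it. On our networks, from a starting basis that is part of the construction, both Random-Facet and Random-Bland perform $2^{\Omega(\sqrt m/\log m)}$ pivots with high probability. Every pivot is nondegenerate. We do not treat the modified Random-Facet rule of Hansen and Zwick [2015].

Our network has $k$ levels, each of size nearly linear in $k$, and each level doubles the number of pivots. Random-Facet freezes randomly chosen arcs as it recurses. A level must therefore react to the release of a single arc, even when many of its other arcs are frozen. The main new ingredient is a small network whose minimum cut computes the *parity* of the number of available arcs in a given set.

Several other ingredients are known. Parity underlies Matoušek's abstract examples. From Friedmann, Hansen and Zwick we take the ideas of duplicating arcs to protect them from freezing and of analyzing one branch of the recursion at a time. Nested networks that are driven alternately forward and backward go back to Zadeh [1973]. We also use the relation between cuts and closed sets (Picard [1976]), and a simulation of monotone circuits in the spirit of Goldschlager, Shaw and Staples [1982].

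Section 2 fixes notation, and Section 3 describes the two algorithms. Section 4 constructs the network, and Section 5 studies its bases. Section 6 proves the lower bounds.

## 2. PRELIMINARIES

Let $G=(N,A)$ be a capacitated directed network with source $s$ and sink $t$, and let $n=|N|$ and $m=|A|$. The arc set includes a return arc $(t,s)$ whose capacity exceeds the maximum flow value. We seek a feasible circulation that maximizes the flow on this arc. We allow parallel arcs for now, and remove them in Section 6. Our terminology follows Ahuja, Magnanti and Orlin [1993].

A *basis* consists of a spanning tree containing $(t,s)$, together with an assignment of each other arc to its lower or upper bound. Unless we say otherwise, the associated flow is feasible. Deleting $(t,s)$ splits the tree into two subtrees, with node sets $S\ni s$ and $T\ni t$. We call these sets the two *sides*.

A nonbasic arc is *eligible* if it goes from $S$ to $T$ and has zero flow, or goes from $T$ to $S$ and is saturated. A *pivot* adds an eligible arc, sends as much flow as possible along the resulting path from $s$ to $t$, and removes a blocking arc. An arc that has just left the basis is not eligible.

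Ajtai, Komlós and Szemerédi [1983] constructed sorting networks with $w$ inputs and $O(w\log w)$ comparators. On Boolean inputs, a comparator consists of one AND gate and one OR gate. Their result therefore gives the following.

**Fact 1.** *For every $w\ge2$ there is a circuit with $w$ inputs and $q=O(w\log w)$ two-input AND and OR gates, among which are distinct gates $\theta_1,\dots,\theta_w$, such that $\theta_l$ is true exactly when at least $l$ inputs are true.*

## 3. THE RANDOM-FACET AND RANDOM-BLAND ALGORITHMS

Random-Facet chooses a random nonbasic arc that is not yet frozen, freezes it at its bound, and solves the remaining problem recursively. It then releases the arc. If the arc is eligible, the algorithm pivots it in and makes a second recursive call.

Unrolling the first recursive calls gives the following procedure. Here $F$ is the set of arcs that are allowed to enter the basis.

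> **SOLVE($F$)**
>
> 1. Form a list $e_1,\dots,e_p$ of arcs of $F$, and let $F_i=F\setminus\{e_1,\dots,e_i\}$.
> 2. For $i=p,p-1,\dots,1$: if $e_i$ is eligible, pivot it in and call SOLVE($F_{i-1}$).

Both algorithms begin by calling SOLVE($A$). They differ only in Step 1.

**Random-Facet.** The list consists of the currently nonbasic arcs of $F$, in a uniformly random order that is drawn afresh in each call.

**Random-Bland.** One uniformly random order of $A$ is drawn at the start. The list consists of all arcs of $F$, in this order. Thus the entering arc is always the eligible arc that comes last in the order.

Consider one call, and let $\mathcal B_i$ be the basis just before Step 2 examines $e_i$. Let $\mathcal B_0$ be the basis when the call ends. We shall use two properties.

**Property 1.** *Between the start of the call and $\mathcal B_i$, only arcs of $F_i$ enter the basis.*

**Property 2.** *No arc of $F_i$ is eligible in $\mathcal B_i$.*

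The first is immediate. The second follows by induction. The set $F_p$ contains no arc that is nonbasic at the start of the call, and iteration $i$ either finds $e_i$ ineligible or ends with a completed call on $F_{i-1}$. All calls on our networks terminate, because all pivots will be nondegenerate.

## 4. THE NETWORK

Fix $k\ge2$, and let $w=Ck$, where $C$ is a sufficiently large integer constant. We first describe the *inner arcs* of the network and assign an integer weight to each node other than $s$ and $t$. A positive weight will be a demand, and a negative weight a supply. The weight of a set is the sum of the weights of its nodes.

There are two kinds of inner arcs. A *key* is a single arc. A *bundle* $(x,y)$ consists of $\rho$ parallel arcs from $x$ to $y$, where $\rho$ is specified below. A node set is *closed* under a collection of arcs if none of those arcs leaves it.

### The Parity Device

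A *device* is attached to two outside nodes $a$ and $b$, called its *ports*. It has a right half and a left half.

The right half has nodes $v_1,\dots,v_w$ for the inputs of the circuit in Fact 1, nodes $g_1,\dots,g_q$ for its gates in topological order, and an *output* node $c$. Let $W=2^{q+1}$ and $H=(w+1)W$. Table 1 lists the bundles and a first weight function $\alpha$.

| Node | Bundles | Weight $\alpha$ |
|---|---|---|
| $v_i$ | $(b,v_i)$ | $W$ |
| $c$ | $(v_i,c)$ for every $i$ | $H$ |
| OR gate $g_l$ with inputs $x,y$ | $(x,g_l)$, $(y,g_l)$ | $2^{q-l}$ |
| AND gate $g_l$ with inputs $x,y$ | $(g_l,x)$, $(g_l,y)$ | $-2^{q-l}$ |

Table 1. The right half of a device.

The left half is a mirror image of the right half:

- For each right node $x$, it has a node $x'$ with $\alpha(x')=-\alpha(x)$.
- For each bundle $(x,y)$ between right nodes, it has a bundle $(y',x')$.
- For each $i$, it has a bundle $(v_i',a)$.

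The halves are joined by the $w$ keys $(v_i',v_i)$. All the arcs just described belong to the device, but the ports do not. The device has $\nu=2(w+q+1)$ nodes.

We use two more weight functions to break ties. Let $\beta(\theta_1)=-1$ and $\beta(\theta_l)=2(-1)^l$ for $2\le l\le w$. Let $\beta=0$ at all other nodes, including all left nodes. Let $\gamma$ assign the numbers $2^0,\dots,2^{\nu-1}$ to the $\nu$ nodes in any order. Define

$$\delta=2^\nu(2w\alpha+\beta)+\gamma .$$

The absolute values of $\beta$ sum to $2w-1$, and the values of $\gamma$ sum to $2^\nu-1$. This has three consequences for sets $X$ of device nodes.

- Comparing sets by $\delta$ is the same as comparing them lexicographically by $(\alpha,\beta,\gamma)$.
- If $\alpha(X)\ne0$, then $\delta(X)$ has the sign of $\alpha(X)$.
- If $X$ is nonempty, then $\delta(X)\neq0$.

**Lemma 1.** *Let $Z$ be a set of keys of a device. Among the sets of device nodes that are closed under $Z$ and under the bundles between device nodes, the set of minimum $\delta$-weight contains $c$ if and only if $|Z|$ is odd.*

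**Proof.** We identify keys and inputs with their indices. For a set $I$ of inputs, let $E(I)$ consist of these inputs, the gates that they make true, and also $c$ if $I\ne\emptyset$. Write $\varphi(I)=\alpha(E(I))$.

Let $R$ be a set of right nodes that is closed under the bundles between right nodes, and let $I$ be its set of inputs. We claim that $\alpha(R)\ge\varphi(I)$, with equality only if $R=E(I)$.

The two sets can differ at $c$ only if $I=\emptyset$ and $c\in R$, which adds $H$ to $\alpha(R)$. Suppose that they differ at some gate, and let $g_l$ be the first such gate. Since $R$ is closed, $g_l$ is either a false OR gate in $R$ or a true AND gate outside $R$. In both cases it contributes $2^{q-l}$ to $\alpha(R)-\varphi(I)$. The later gates can cancel at most $2^{q-l}-1$ of this amount. The claim follows.

We have $E(\emptyset)=\emptyset$ and $\varphi(\emptyset)=0$. For nonempty $I$, the value $\varphi(I)$ differs from $H+W|I|$ by less than $W/2$. Hence $\varphi$ is strictly increasing under inclusion, and

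$$H<\varphi(I)<2H\qquad\text{for all } I\ne\emptyset. \tag{1}$$

Now describe a set $X$ of device nodes by two sets of right nodes,

$$R=\{x: x\in X\},\qquad L=\{x: x'\notin X\}.$$

Then $\alpha(X)$ equals $\alpha(R)+\alpha(L)$ plus a constant. The set $X$ is closed under the bundles exactly when both $R$ and $L$ are closed. It is closed under $Z$ exactly when $v_i\in R\cup L$ for all $i\in Z$.

If both $R$ and $L$ contain an input, then (1) gives $\alpha(R)+\alpha(L)>2H>\varphi(Z)$. Otherwise one of them contains all the inputs in $Z$. The only minimizers of $\alpha$ are therefore

$$(R,L)=(E(Z),\emptyset)\qquad\text{and}\qquad(R,L)=(\emptyset,E(Z)).$$

If $Z=\emptyset$, these coincide and omit $c$. Otherwise, the first contains $c$ and has $\beta$-weight $(-1)^{|Z|}$, while the second omits $c$ and has $\beta$-weight $0$. ♦

### The Levels

The network $G_k$ has levels $1,\dots,k$. Level $j$ consists of two devices $P_j$ and $Q_j$, whose outputs we call $a_j$ and $b_j$, respectively. Both devices of level $j$ have the ports $a=a_{j+1}$ and $b=b_{j+1}$, where $a_{k+1}=s$ and $b_{k+1}=t$.

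Let $\Gamma=1+\sum_x|\delta(x)|$, where the sum is over one device. Give $Q_j$ the *unit* $\Gamma^{2j-1}$ and $P_j$ the unit $\Gamma^{2j}$. The weight $d(x)$ of a node is $\delta(x)$ times the unit of its device. We set $d(s)=d(t)=0$. Summing a geometric series gives the following property.

**Property 3.** *The total absolute weight of all devices with smaller units than a given device is less than the unit of that device.*

In particular, every nonempty set of device nodes has nonzero weight. To see this, consider the device of largest unit that meets the set.

For each node $x$ with $d(x)>0$, we add an arc $(x,t)$ of capacity $d(x)$. For each node with $d(x)<0$, we add an arc $(s,x)$ of capacity $-d(x)$. These are the *terminal arcs*. The inner arcs and the return arc receive the capacity $1+\sum_{x\in N}|d(x)|$.

Let $\mu=O(k^2\log k)$ be the number of bundles, and set $\rho=\lceil\log_{10}(k\mu)\rceil$. Then

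$$n=O(k^2\log k),\qquad m=O(k^2\log^2k), \tag{2}$$

and the capacities are integers of $O(k^2\log k)$ bits.

We record how the inner arcs are directed.

**Property 4.** *No inner arc leaves $s$ or enters the left half of a device. For every $j$, no inner arc leaves the union of the right halves of levels $1,\dots,j$.*

## 5. PROPERTIES OF THE BASES

Call a basis *standard* if all terminal arcs are nonbasic and saturated, and all other nonbasic arcs have zero flow. In a standard basis, the net inflow on inner arcs at each device node $x$ is $d(x)$. No terminal arc is eligible, and an inner arc is eligible exactly when it goes from $S$ to $T$. In particular, the arcs of a bundle are either all eligible or all ineligible.

**Lemma 2.** *There is a standard basis in which no key is basic. Every standard basis is nondegenerate, and every pivot from a standard basis leads to a standard basis.*

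**Proof.** In each device, join every gate to its first input, join $c$ to $v_1$, and join every $v_i$ to $b$. In each case use one arc of the corresponding bundle. Choose the mirror-image arcs in the left half, and add $(t,s)$. This gives a spanning tree.

Root its two subtrees at $s$ and $t$. By Table 1 and Property 3, the weight of the subtree below any device node $x$ has the sign of $\alpha(x)$. The arc attaching $x$ points toward $x$ if this sign is positive, and away from $x$ otherwise. Hence all basic inner arcs have positive flow.

In this solution, and in every standard basis, the flow on a basic inner arc equals $|d(X)|$ for a nonempty set $X$ of device nodes. It therefore lies strictly between its bounds. The flow on $(t,s)$ is the total supply minus the inner flow into $s$. By Property 4, that inner flow is at most the supply of the left halves of level $k$. Thus the flow on $(t,s)$ also lies strictly between its bounds.

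Finally, consider a pivot, and ignore the capacities of the inner arcs and of $(t,s)$. The path from $s$ to $t$ starts with a backward arc, because no inner arc leaves $s$. Hence some backward arc leaves the basis with zero flow. The new flows again have the form just described, so the ignored capacities are not reached. ♦

From now on, both algorithms start at the basis given by Lemma 2, and all bases are standard.

**Lemma 3.** *The entering and leaving arcs of a pivot belong to the same device. A pivot in a device of level $j$ changes neither the sides of nodes nor the eligibility of arcs in the other device of level $j$, or in any higher level.*

**Proof.** Let $D$ be a device of level $j$. The only inner arcs of other devices that meet nodes of $D$ are arcs of level $j-1$ at its output. If the output is $a_j$, these arcs come from left halves of level $j-1$. If it is $b_j$, they go to right halves of level $j-1$. In either case, Properties 3 and 4 show that their total flow is less than the unit of $D$.

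Let $X$ be the set of nodes of $D$ that are not connected to a port by basic arcs of $D$. Every arc of $D$ with exactly one endpoint in $X$ has zero flow. Hence $|d(X)|$ is less than the unit of $D$, which forces $X=\emptyset$.

Each device therefore contains at least $\nu$ basic arcs. There are $n-2=2k\nu$ basic inner arcs in all, so each device contains exactly $\nu$. This proves the first assertion.

Since $X$ is empty, the sides of the nodes of a device are determined by its basic arcs and the sides of its ports. This proves the second assertion. ♦

We say that level $j$ is *driven* if $a_{j+1}\in S$ and $b_{j+1}\in T$. Level $k$ is always driven.

**Lemma 4.** *A nonbasic key is eligible if and only if its level is driven. No key leaves the basis while its level is driven.*

**Proof.** Suppose that the key $(v_i',v_i)$ is nonbasic. The set consisting of $v_i$ and all AND gates in the same right half has positive weight. The only inner arcs entering this set are the key and the bundle $(b,v_i)$. Hence an arc of this bundle carries flow and is basic.

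By the mirror argument, an arc of the bundle $(v_i',a)$ is basic. Thus $v_i'$ is on the side of $a$, and $v_i$ is on the side of $b$. This proves the first assertion.

If a key left the basis while its level was driven, then by Lemma 3 the level would still be driven after the pivot. The key would be eligible immediately after leaving, which is impossible. ♦

Call a basis *quiet* if no bundle arc is eligible.

**Lemma 5.** *In a quiet basis, the output of a device in a driven level lies in $S$ if and only if the device has an odd number of basic keys.*

**Proof.** Consider the node sets that contain $s$, omit $t$, and are closed under all bundles and all basic keys. The set $S$ is one of them.

Let $y$ be the inner flow into $s$. For any such set $S'$, the net inner flow into $S'$ equals $d(S')+y$. This quantity is nonnegative, because no inner arc with positive flow leaves $S'$. For $S'=S$ it is zero, because all inner arcs between the two sides are nonbasic. Hence $S$ has minimum weight among these sets.

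Let $D$ be the given device, let $j$ be its level, and let $Z$ be its set of basic keys. Suppose that the part of $S$ in $D$ is not the minimizer described in Lemma 1. Replace it by that minimizer. In all levels below $j$, take all right nodes and no left nodes. Leave the rest of $S$ unchanged.

The new set is again closed. In particular, no bundle between $D$ and its ports leaves it, because $a_{j+1}\in S$ and $b_{j+1}\notin S$. The weight in $D$ has fallen by at least one unit of $D$. By Property 3, the total weight has also fallen, which is a contradiction. The conclusion now follows from Lemma 1. ♦

Define the *sign* of a set of keys of level $j$ as follows:

- It is $+$ if the set has an odd number of keys in $P_j$ and an even number in $Q_j$.
- It is $-$ if the set has an even number of keys in $P_j$ and an odd number in $Q_j$.
- It is $0$ otherwise.

Suppose that the basis is quiet and level $j$ is driven. By Lemma 5, if the basic keys of level $j$ have sign $+$, then $a_j\in S$ and $b_j\in T$. If they have sign $-$, then $a_j\in T$ and $b_j\in S$.

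## 6. THE LOWER BOUND

In this section, we identify calls of SOLVE that reproduce themselves one level lower. We then show that most branches of a binary tree of such calls reach the bottom level.

### Calls of Rank $j$

Let $0\le j\le k$. A call SOLVE($F$) has *rank $j$* if the following conditions hold when it starts. Conditions on nonexistent levels are void.

**Invariant 1.** *No key of level $j$ is basic.*

**Invariant 2.** *Level $j+1$ is driven, all its keys in $F$ are basic, and its basic keys have sign $+$.*

**Invariant 3.** *No arc of $F$ in a level above $j+1$ is eligible.*

The initial call has rank $k$.

Consider a call of rank $j\ge1$. By Invariant 1, all level-$j$ keys of $F$ occur in its list. Denote them by $f_1,f_2,\dots$ in list order. Let $\omega_r$ be the sign of the set of level-$j$ keys in $F\setminus\{f_1,\dots,f_r\}$. We call $r\ge1$ a *turn* if

$$(\omega_{r-1},\omega_r,\omega_{r+1})=(+,0,-).$$

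Write $f_r=e_i$ and $f_{r+1}=e_h$, so that $i<h$. The turn is *safe* if $F_h$ contains an arc of every bundle.

**Lemma 6.** *If $r$ is a safe turn in a call of rank $j\ge1$, then iteration $i$ pivots in $f_r$, and the resulting call SOLVE($F_{i-1}$) has rank $j-1$.*

**Proof.** By Invariant 3 and Lemma 3, no pivot occurs above level $j+1$ during the call. Hence level $j+1$, if it exists, stays driven. None of its keys leaves the basis, by Lemma 4. None enters, by Invariant 2. Its basic keys therefore keep the sign $+$. By Lemma 5, level $j$ is driven in every quiet basis of the call.

Since the turn is safe and $F_h\subseteq F_i$, Property 2 shows that $\mathcal B_h$ and $\mathcal B_i$ are quiet. Let $l$ be $h$ or $i$. Every level-$j$ key in $F_l$ is basic in $\mathcal B_l$, since otherwise it would be eligible by Lemma 4. No other level-$j$ key is basic, by Invariant 1 and Property 1. Thus

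$$\text{the basic level-}j\text{ keys of }\mathcal B_l\text{ are exactly those in }F_l. \tag{3}$$

In particular, $f_r$ is nonbasic in $\mathcal B_i$, and so it is eligible by Lemma 4. Iteration $i$ pivots it in.

After this pivot, level $j$ is still driven, and no key has left the basis. The basic keys of level $j$ are now exactly those in $F_{i-1}$, and their sign is $\omega_{r-1}=+$. This is Invariant 2 for the new call. Invariant 3 follows from Property 2 and Lemma 3.

It remains to establish Invariant 1 for the new call when $j\ge2$. By (3), the basic level-$j$ keys of $\mathcal B_h$ have sign $\omega_{r+1}=-$. Hence $a_j\in T$ and $b_j\in S$ in $\mathcal B_h$. Since this basis is quiet, every key of level $j-1$ has its tail in $T$ and its head in $S$. All these keys are therefore nonbasic in $\mathcal B_h$.

We show that none of them enters between $\mathcal B_h$ and $\mathcal B_i$. Let $D$ be the device of level $j$ that does *not* contain $f_{r+1}$. In $\mathcal B_h$, no arc of $F_i$ in $D$ or in a higher level is eligible, for the following reasons.

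- No bundle arc is eligible, because the basis is quiet.
- The keys of $D$ in $F_i$ also lie in $F_h$, so Property 2 applies.
- The keys of $F$ in level $j+1$ are basic.
- The arcs of $F$ above level $j+1$ stay ineligible throughout the call.

By Property 1 and Lemma 3, no pivot occurs in $D$ or in a higher level between $\mathcal B_h$ and $\mathcal B_i$. The output of $D$ therefore stays on one side. Thus either $a_j\in T$ throughout this period, or $b_j\in S$ throughout it. Level $j-1$ is never driven during the period, so none of its keys enters, by Lemma 4.

These keys remain nonbasic when $f_r$ enters. ♦

### The Supply of Safe Turns

Give each arc an independent Poisson clock of rate $1$. Consider a process with stages $k,k-1,\dots,1$, which run one after another from time $0$.

At the start of stage $j$, a set of level-$j$ keys is put under *watch*. This set may depend on the past and on randomness independent of the clocks. It must contain every level-$j$ key whose clock has not yet rung. A watched key is dropped from the set when its clock rings. The stage ends as soon as the sign of the watched set has passed twice through the pattern $(+,0,-)$.

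**Lemma 7.** *With probability at least $1-2/k$, all stages end by time $1/10$, and every bundle contains an arc whose clock has not rung by that time.*

**Proof.** A given clock rings by time $1/10$ with probability less than $1/10$. The probability that all clocks of some bundle do so is at most $\mu10^{-\rho}\le1/k$. By Hoeffding's inequality, the probability that more than $w/4$ keys of some device do so is at most $2ke^{-w/25}$.

Place $\lfloor w/160\rfloor$ consecutive slots of length $16/w$ in the interval $[0,1/10]$. Call a slot *successful* if one of the following holds:

- All stages have ended before the slot starts.
- More than $w/4$ keys of some device have rung before the slot starts.
- The stage in progress at the start of the slot ends during the slot.

We claim that, conditional on the past, each slot is successful with probability at least $1/162$. We may assume that the first two alternatives fail. Each device of the current level then has between $3w/4$ and $w$ watched keys. It retains at least $w/2$ of them during the next eight drops. Thus each of these drops occurs in a prescribed device with conditional probability at least $1/3$.

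From sign $+$ or $-$, every drop leads to sign $0$. From sign $0$, a drop in one device leads to $+$, and a drop in the other leads to $-$. Hence, with probability at least $3^{-4}$, the signs after the next eight drops include the consecutive sequence

$$+,\ 0,\ -,\ 0,\ +,\ 0,\ -.$$

In that case the stage ends by the eighth drop. For this calculation, we imagine that the watch continues if the stage ends earlier.

The total drop rate is the number of watched keys, which is at least $w$. The time needed for eight drops is therefore independent of which keys are dropped, and its mean is at most $8/w$. By Markov's inequality, it is at most $16/w$ with probability at least $1/2$. This proves the claim.

The number of successful slots thus dominates a binomial variable with $\lfloor w/160\rfloor$ trials and success probability $1/162$. Since $w=Ck$ with $C$ large, the Chernoff bound shows that fewer than $k$ slots are successful with probability at most $e^{-k}$.

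If there are $k$ successful slots, and at most $w/4$ keys of each device ring by time $1/10$, then all stages end by that time. For large $C$, the total failure probability is at most

$$1/k+2ke^{-w/25}+e^{-k}\le 2/k. \qquad ♦$$

### The Number of Pivots

**Theorem 1.** *Started at the basis of $G_k$ given by Lemma 2, Random-Facet performs at least $2^{k-1}$ pivots with probability at least $1-4/k$.*

**Proof.** Fix $\sigma\in\{1,2\}^k$, and let $\mathcal C_k$ be the initial call. Suppose that $\mathcal C_j$ is defined and has rank $j\ge1$. If it has at least two turns and the first two are safe, let $\mathcal C_{j-1}$ be the call produced by its $\sigma_j$-th turn. This call has rank $j-1$ by Lemma 6. Otherwise, say that $\sigma$ *fails*.

To bound the probability that $\sigma$ fails, we generate the lists of these calls from the clocks. In stage $j$, we build the list of $\mathcal C_j$ from the front. Whenever a clock rings for an arc that belongs in this list and has not yet been placed, we append that arc. The watched keys are the level-$j$ keys of the call that have not yet been placed. Thus the stage ends when the second turn has been revealed.

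At that moment, we complete the list in uniformly random order. We also make all other random choices needed to reach the start of $\mathcal C_{j-1}$. For both purposes we use randomness independent of the clocks. Since the clocks are memoryless, each list is uniformly random given the preceding history, as the algorithm requires. If $\sigma$ fails, we let any remaining stages watch just the keys that have not rung.

An arc is absent from the set $F$ of $\mathcal C_j$ only if it was placed during an earlier stage, in which case its clock has rung. Together with Invariant 1, this shows that the watched set contains every level-$j$ key that has not rung. Lemma 7 therefore applies.

For the same reason, an arc that has not rung by the end of stage $j$ lies in the set $F_h$ for each of the first two turns of $\mathcal C_j$. On the event of Lemma 7, all the required turns consequently exist and are safe. Hence $\sigma$ fails with probability at most $2/k$.

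By Markov's inequality, the probability that more than half of the $2^k$ sequences fail is at most $4/k$. Distinct sequences that do not fail lead to distinct calls $\mathcal C_0$, and each such call is preceded by its own pivot. ♦

**Theorem 2.** *Started at the same basis, Random-Bland performs at least $2^k$ pivots with probability at least $1-2/k$.*

**Proof.** Order the arcs by the first rings of their clocks. This order is uniformly random. In stage $j$, watch exactly the level-$j$ keys that have not yet rung. Assume that the event of Lemma 7 occurs.

The set $F$ of every call is a final segment of the order. Consider a call of rank $j\ge1$ whose set $F$ contains all arcs that have not rung at the start of stage $j$. The two patterns observed in stage $j$ give two safe turns of this call. By Lemma 6, they produce two calls of rank $j-1$. The set of allowed arcs in each new call contains all arcs that have not rung at the end of stage $j$.

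By induction from the initial call, there are at least $2^k$ calls of rank $0$, each preceded by its own pivot. ♦

### Consequences

By (2), a budget of $m$ arcs permits $k=\Theta(\sqrt m/\log m)$. Both algorithms then perform $2^{\Omega(\sqrt m/\log m)}$ pivots, in expectation and with probability tending to $1$.

Parallel arcs are not essential. Replace each bundle arc $(x,y)$ by arcs $(x,z)$ and $(z,y)$, where $z$ is a new node of weight $1$. Decrease the weight of $x$ by $1$ unless $x=t$, and define the terminal arcs and capacities from the new weights. The arc $(x,z)$ always carries one more unit of flow than $(z,y)$, so it stays basic. The arc $(z,y)$ behaves exactly as $(x,y)$ did. Terminal arcs are never eligible, so their positions in the lists do not affect the pivots. The number of arcs at most triples.

Next, fix the terminal arcs of $G_k$ at their capacities, and delete the other upper bounds. By the proof of Lemma 2, the result is a nondegenerate linear program with at most $m$ inequalities. Random-Facet has the same distribution of pivots on it as on $G_k$. Combining Theorem 1 with the upper bound quoted in Section 1 gives the following.

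**Corollary 1.** *Over nondegenerate linear programs with at most $m$ inequalities, and over all starting vertices, the worst-case expected number of pivots of Random-Facet is $2^{m^{1/2+o(1)}}$.*

Finally, we apply Theorem 1 of Ahuja and Orlin [1996]. Take a primal run with $K$ pivots on a maximum flow problem. In each of its first $K$ bases, replace $(t,s)$ by the arc that is about to enter, and put $(t,s)$ at its upper bound. Their construction gives $K$ dual feasible bases, all with zero node potentials. Each follows from the preceding one by a dual pivot in which an arc of maximum infeasibility leaves. The primal entering rule thereby becomes the rule that breaks ties in the dual ratio test.

**Corollary 2.** *On $G_k$, started at the dual basis induced by the first primal pivot, the dual simplex algorithms induced by Random-Facet and Random-Bland each perform $2^{\Omega(\sqrt m/\log m)}$ consecutive pivots without changing the node potentials, with probability tending to $1$ as $k$ grows.*
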